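# Factor Informed Confounder Search: The Computational Cost of Average Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation is needed to estimate the average treatment effect (ATE) when $p$ covariates follow an $r$-factor model and the confounding is a $\beta$-smooth function of $k$ unknown covariates, with $\beta>k/2$. Exhaustive search examines about $p^k$ subsets. We show that each factor can replace one covariate in this search, provided the common components range over the region where the confounding varies, and we find the exact statistical price. For Laplace-type idiosyncratic errors of order $\nu$ and any $d\le\min(r,k-1)$, our estimator runs in time $p^{k-d}\,\mathrm{poly}(n)$ and attains, up to logarithms, the rate
$$n^{-1/2}+n^{-4\beta/(4\beta+4\nu d+k)}.$$
It is asymptotically normal with Hahn's variance when $\beta>k/4+\nu d$. No marginal signal condition is needed. We prove matching lower bounds in a statistical query model that also admits U-statistics of any fixed order. There, a better rate exponent costs a full additional power of $p$, and a budget $p^a$ with $a<k-r$ does not even allow consistency. If the factors also enter the nuisance functions directly, the saving disappears.

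## 1 Introduction

The average treatment effect of a binary treatment $T$ on an outcome $y$ is $\mu=\mathbb E[\mu_1^*(x)-\mu_0^*(x)]$. Here $\mu_t^*(x)=\mathbb E[y\mid T=t,x]$, and the covariates $x\in\mathbb R^p$ are assumed to account for all confounding. Efficient estimators combine estimates of $\mu_0^*,\mu_1^*$ with an estimate of the propensity $\pi^*(x)=\mathbb E[T\mid x]$. When $p$ is large, one must first find the few covariates on which these functions depend.

Fan, Jana, Kulkarni and Yin (2025) study this problem for strongly correlated covariates, described by the factor model
$$x=Bf+u,\qquad B=(b_1,\dots,b_p)^\top\in\mathbb R^{p\times r}. \tag{1}$$
Their nuisance functions follow the factor augmented sparse throughput (FAST) model $m(f,u_J)$ of Fan and Gu (2024), which contains sparse regression $m(x_J)$ as a special case. Their estimator FIDDLE selects variables by minimizing a nonconvex penalized loss over neural networks, and its theory takes a near-global minimizer as given.

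For independent covariates, finding $k=|J|$ interacting variables can require about $p^k$ statistical queries (Joshi, Misiakiewicz and Srebro, 2024). Correlation is usually viewed as a further obstacle to selection. We ask:

*Does the factor structure change the computational cost of finding the confounders, and how accurately can the ATE be estimated at a given cost?*

In the sparse regression case the factors help. Split $J=I\cup S$ and define $(K_Ig)(z,t)=\mathbb E\,g(z+u_I,t)$. For independent errors,
$$\mathbb E[g(x_I,x_S)\mid f,x_S]=(K_Ig)(B_If,x_S), \tag{2}$$
where $B_I$ consists of the rows in $I$. If $B_I$ has full row rank, then $B_If$ ranges over an open set. A regression on $(f,x_S)$ therefore shows a blurred copy of the whole function $g$, without our knowing which covariates form $I$. We need only guess $B_I$, which lies in a space of fixed dimension. The price is that the blur must be undone.

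### 1.1 Our contributions

#### Methodological contribution

We propose FIFE, the **F**actor **I**nformed **F**ast **E**stimator. It has three steps.

- **The pretraining step** estimates the factors, the loadings and the error densities from a vanishing fraction of the sample.
- **The screening step** examines only subsets of $k-d$ covariates. Each subset is completed by $d$ linear combinations of the estimated factors.
- **The ATE estimation step** applies augmented inverse propensity weighting (AIPW) to the selected covariates.

#### Contributions to theory

- **Screening without marginal signals.** FIFE selects no inactive covariate and finds every covariate of non-negligible influence, including those that act only through interactions (Theorem 1). When $k\le r+1$, the cost can be linear in $p$.
- **The optimal rate at every budget.** For Laplace-type errors of order $\nu$, the upper and lower bounds match up to logarithms (Theorems 2 and 3, Corollary 1). The exponent of $p$ needed for the rate $n^{-1/2+o(1)}$ is
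$$k-\min\Big\{r,\;k-1,\;\Big\lfloor\frac{\beta-k/4}{\nu}\Big\rfloor\Big\}. \tag{3}$$
Each power of $p$ saved uses one factor and $\nu$ derivatives.
- **Limits of the saving.** For Gaussian errors, the exponent is $\max(k-r,1)$ for consistency but $k$ for any uniform polynomial rate. In the full FAST model it is $k$ even for consistency. The same holds for bounded covariates when the functions may vary over their whole support.

**Remark 1 (Scope).** The upper bounds count arithmetic operations on an ordinary sample. The lower bounds count queries in the model of Definition 4. They are not unconditional bounds on running time, and fast matrix multiplication is known to beat query counts for sparse parities (Valiant, 2015). Unlike Fan et al. (2025), we take the errors to be independent and unbounded, and we let $p$ exceed every power of $n$, so that the exponent of $p$ determines the cost. We have not optimized the polynomial factor in $n$.

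### 1.2 Related works

Nonparametric variable selection is statistically possible in very high dimensions by searching over subsets (Comminges and Dalalyan, 2012). Sure screening is fast but assumes that each active variable has a marginal signal (Fan and Lv, 2008; Fan, Feng and Song, 2011). Wang (2012) removes the factors before screening in a linear model. We know of no earlier guarantee with exponent below $k$ for all smooth $k$-sparse functions under (1).

The closest works concern juntas, that is, functions of few coordinates. Joshi et al. (2024) characterize their query complexity under product distributions. The idea that shifting the inputs exposes hidden interactions appears in smoothed analysis (Kalai, Samorodnitsky and Teng, 2009; Cornacchia, Mikulincer and Mossel, 2025; Chandrasekaran and Klivans, 2025), where every coordinate receives its own random shift. Arpe and Mossel (2008) learn Boolean juntas with exponent $k/t$ from $t$ differently biased product distributions, and mention mixtures as an application. Mousavi-Hosseini et al. (2023) show that a spiked covariance helps in learning single-index models.

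In our setting the shifts $Bf$ lie in a fixed $r$-dimensional subspace, and the function ranges over a smoothness class and may be chosen with knowledge of $B$. The answer is then different: a continuum of shifts saves at most $r$ powers of $p$, and each power has a price in accuracy.

Our proofs use several established ideas. The lower bounds build on statistical dimension (Kearns, 1998; Feldman et al., 2017). Queries of several observations were studied by Feldman and Ghazi (2017), and related multi-sample calculations appear in Brennan et al. (2021). The form of our rate comes from minimax testing (Ingster and Suslina, 2003) and its deconvolution version (Butucea, 2007). At $d=0$ it is the rate in Robins et al. (2009). Undoing Laplace noise by differentiation is classical in deconvolution (see Fan, 1991, for the general theory).

### 1.3 Organization of the manuscript

Section 2 gives definitions, Section 3 describes the estimator, and Section 4 states the assumptions and results. The proofs are in the appendices.

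## 2 Preparation

Fix integers $k\ge2$, $\bar r\ge r\ge1$ and $\nu\ge2$, a smoothness $\beta>k/2$, and constants $0<c_0\le1/4$ and $C_0\ge1$. Put $s=\lceil\beta\rceil+\nu k$ and
$$\kappa_d=\frac{4\beta}{4\beta+4\nu d+k}.$$
The letters $c,C$ denote positive constants that do not depend on $n$ or $p$.

Let $\Omega=[-2,2]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Lebesgue $L^2$ inner product and norm on $\Omega^k$, and $\|\cdot\|_P$ for the $L^2$ norm under the data law. The orthogonal projection $\Pi_jh=\frac14\int_\Omega h\,dx_j$ averages out one coordinate. The map $\mathrm{Tr}$ truncates each coordinate to $[-1,1]$.

**Definition 1 (Sparse smooth functions).** For $|J|=k$, the class $\mathcal F(J)$ consists of the functions $g(\mathrm{Tr}(x_J))$, where $g$ has Hölder norm of order $\beta$ at most $C_0$ on $[-1,1]^k$. This means that the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $C_0$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_0$. Since $\beta>1$, these functions are Lipschitz.

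**Definition 2 (Piecewise polynomials).** For an integer $L$, cut $\Omega$ into intervals of length $1/L$, and call their products cells. The space $\mathcal V_L$ consists of the functions that vanish outside $\Omega^k$ and, on each cell, are polynomials of degree at most $2s$ in each variable.

By scaling and equivalence of norms, $\|h\|_\infty\le CL^{k/2}\|h\|$ on $\mathcal V_L$. Each cellwise differentiation multiplies either norm by at most $CL$.

**Definition 3 (Error types).** The errors are of *Laplace type of order $\nu$* if $\mathbb Ee^{itu_j}=1/Q_j(it)$ for real polynomials $Q_j$ of degree $\nu$, with coefficients bounded by $C_0$ and leading coefficients at least $c_0$ in absolute value. They are *Gaussian* if $u_j\sim N(0,\sigma_j^2)$ with $\sigma_j^2\in[c_0,C_0]$.

The Laplace law has order 2. A mean-zero linear combination of $\nu$ independent exponential variables has order $\nu$.

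**Definition 4 (Query procedures).** Fix an order $D$. A *query* is a symmetric square-integrable function $\phi$ of $D$ observations $O=(y,T,f,x)$. Let $U_n\phi$ be its U-statistic on $n$ observations. An answer is *accurate* under $P$ if it lies within $\mathrm{sd}_P(U_n\phi)$ of $\mathbb E_P\phi$.

A *procedure with budget $p^a$* asks at most $p^a$ queries adaptively and receives arbitrary accurate answers. It then names at most $p/\log p$ covariates, receives $n$ independent observations of $y,T,f$ and those covariates, and outputs an estimate. It may be randomized, it may know the law of $(f,x)$, and all other computation is free.

For $D=1$ this includes statistical query algorithms with tolerance $n^{-1/2}$. Revealing $f$ and the covariate law only strengthens the lower bounds. FIFE is given neither.

## 3 Methodology: FIFE

Choose $d\in\{0,\dots,k-1\}$ and put $\ell=k-d$. Set aside five disjoint subsamples, each of size $m=\lfloor n/\log n\rfloor$. Define
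$$L=\big\lceil(n/\log^4p)^{2/(4\beta+4\nu d+k)}\big\rceil,\qquad \tau^2=\frac{L^{k/2}\log^4p}{n},\qquad N=\Big\lfloor\frac{m}{\lceil\log^2p\rceil}\Big\rfloor .$$

### 3.1 Pretraining

Let $(\hat\lambda_i,\hat v_i)$ be the leading $\bar r$ eigenpairs of the second moment matrix $\hat\Sigma$ of $x$ in the first subsample. Keep the $\hat r$ pairs with $\hat\lambda_i\ge p/\log n$, and let $W$ have columns $\hat\lambda_i^{1/2}\hat v_i$. These are the leading columns of the diversified projection matrix of Fan et al. (2025). Set $W^+=(W^\top W)^{-1}W^\top$ and $\hat f=W^+x$.

On the second subsample, regress each $x_j$ on $\hat f$ by least squares to obtain $\hat b_j$. On the third, compute
$$\hat\varphi_j(t)=\frac1{\sqrt m}\sum_{i}\Big(1-\sqrt m\,\big|t-x_{ij}+\hat b_j^\top\hat f_i\big|\Big)_+,\qquad w_j(t,v)=\frac1{\max\{\hat\varphi_j(t-\hat b_j^\top v),\,c_0/2\}}.$$
Weighting by $w_j(x_j,\hat f)$ makes $x_j$ approximately uniform on $\Omega$ and independent of $f$.

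### 3.2 Screening

Let $\mathcal A$ be the set of $d\times\hat r$ matrices with entries in $n^{-1}\mathbb Z$ and with $d$ singular values in $[c_0/2,\,2\sqrt k\,C_0]$. For $d=0$ it contains only the empty matrix.

A *test* consists of a response $Y\in\{T,\,Ty,\,(1-T)y\}$, a set $S$ of $\ell$ covariates, an index $j\in S$, and a matrix $A\in\mathcal A$. Write points of $\Omega^k$ as $(z,t)$, with $z\in\Omega^d$ and $t\in\Omega^S$. Let $e$ be the vector formed by an orthonormal basis of $\{h\in\mathcal V_L:\Pi_jh=0\}$, and put
$$\Phi=Y\,\prod_{i\in S}w_i(x_i,\hat f)\;e(A\hat f,x_S). \tag{4}$$

Split the fourth subsample into $\lceil\log^2p\rceil$ blocks of size $N$. On each block compute the U-statistic with kernel $\Phi(O)^\top\Phi(O')$, and let $\hat\theta$ be the median over blocks. The selected set $\hat J$ consists of the indices $j$ for which some test has $\hat\theta>\tau^2$. If there are more than $k$, keep any $k$ of them.

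### 3.3 Response and propensity function estimation

On the fifth subsample, regress each $Y$ by least squares on the piecewise polynomials in $\mathrm{Tr}(x_{\hat J})$ of degree $\lceil\beta\rceil$ and mesh $1/\lceil n^{1/(2\beta+k)}\rceil$. Truncate the fit to $[-C_0,C_0]$ and call it $\hat F_Y$. Let $\hat\pi$ be $\hat F_T$ clipped to $[c_0,1-c_0]$, and set
$$\hat\mu_1=\hat F_{Ty}/\hat\pi,\qquad \hat\mu_0=\hat F_{(1-T)y}/(1-\hat\pi).$$

### 3.4 ATE estimation

The estimate $\hat\mu$ is the average, over the remaining $n'=n-5m$ observations, of the AIPW score (Robins, Rotnitzky and Zhao, 1994)
$$\hat\Psi=\hat\mu_1-\hat\mu_0+\frac{T(y-\hat\mu_1)}{\hat\pi}-\frac{(1-T)(y-\hat\mu_0)}{1-\hat\pi}.$$

Pretraining costs $pn^C$ operations, since the eigenvectors can be obtained from an $m\times m$ Gram matrix. There are at most $p^\ell n^C$ tests, each costing $n^C$. The total cost is $p^{k-d}n^C$.

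## 4 Theory

### 4.1 Model

We observe $n$ independent copies of $(y,T,x)$, where $x$ follows (1) and $y=y(T)$. Given $(f,u)$, the treatment is independent of $(y(0),y(1))$, and
$$\mathbb P[T=1\mid f,u]=\pi^*(x),\qquad \mathbb E[y(t)\mid f,u]=\mu_t^*(x).$$
The three responses $Y$ then have conditional means $F_Y=\pi^*$, $\pi^*\mu_1^*$ and $(1-\pi^*)\mu_0^*$.

### 4.2 Assumptions

**Assumption 1 (Dimension).** $\log p/\log n\to\infty$ and $\log p=n^{o(1)}$.

**Assumption 2 (Factors and loadings).** $\mathbb Eff^\top=I_r$ and $|f|\le C_0$. The density of $f$ has continuous derivatives on $\mathbb R^r$ of orders $0,\dots,s$, bounded by $C_0$. Also $\max_j|b_j|\le C_0$ and $\lambda_{\min}(B^\top B)\ge c_0p$.

**Assumption 3 (Errors).** The variables $f,u_1,\dots,u_p$ are independent, $\mathbb Eu_j=0$ and $\mathbb Ee^{|u_j|/C_0}\le2$. The density $\varphi_j$ of $u_j$ is bounded by $C_0$, is $C_0$-Lipschitz, and is at least $c_0$ on $[-C_0^2-3,\,C_0^2+3]$.

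**Assumption 4 (Sparse confounding).** For some $J$ with $|J|=k$, the functions $\pi^*,\mu_0^*,\mu_1^*$ lie in $\mathcal F(J)$. Also $c_0\le\pi^*\le1-c_0$ and $\mathbb E[y(t)^4\mid f,u]\le C_0$.

Call a set $I$ *covered* if $B_I$ has $|I|$ singular values that are at least $c_0$, and the density of $B_If$ is at least $c_0$ on $\Omega^{|I|}$. The empty set is covered.

**Assumption 5 (Coverage).** For each $j\in J$, the set $J\setminus\{j\}$ contains a covered set of size $d$.

**Assumption 6 (Many candidate supports).** There are disjoint groups $\mathcal G_1,\dots,\mathcal G_k$, each of at least $c_0p$ covariates, with the following property. If $J$ is a *transversal*, meaning that it has one element in each group, then every subset of $J$ of size at most $\min(r,k-1)$ is covered.

**Remark 2 (Discussion of the assumptions).** The condition $\beta>k/2$ is the condition $\gamma^*>1/2$ of Fan et al. (2025) for compositions of depth one. Assumption 5 is the substantive restriction. It requires the common components of $d$ active covariates to range over the region where the functions vary, and it forces $d\le r$. Theorem 3(iv) shows that rank conditions on $B$ alone would not suffice.

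Assumption 6 is used only for lower bounds. If the density of $f$ is positive at the origin and the $b_j$ are drawn uniformly from a large enough ball, it holds with probability tending to one for suitable $c_0,C_0$. Indeed, take as groups the loadings near $k$ fixed long vectors in general position.

### 4.3 Main results

The *influence* of $j\in J$ is $\mathrm{Inf}_j=\max_Y\|F_Y-\Pi_jF_Y\|$, and $\mathrm{Inf}_j=0$ for $j\notin J$. It vanishes exactly when none of the nuisance functions depends on $x_j$. The next two theorems hold uniformly over the laws that satisfy their assumptions.

**Theorem 1 (Sure screening).** *Suppose Assumptions 1–5 hold. If the errors are of Laplace type of order $\nu$, or if $d=0$, then with probability tending to one*
$$\{j:\mathrm{Inf}_j>\eta_n\}\subset\hat J\subset\{j:\mathrm{Inf}_j>0\},\qquad \eta_n^2=C\Big(\frac{\log^4p}{n}\Big)^{\kappa_d}.$$
*If the errors are Gaussian, the same inclusions hold for some sequence $\eta_n\to0$.*

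Let $\Psi^*$ be the AIPW score at the true functions. Its variance is the bound of Hahn (1998),
$$\sigma^2=\mathbb E\Big[(\mu_1^*-\mu_0^*-\mu)^2+\frac{\mathrm{Var}[y(1)\mid x]}{\pi^*}+\frac{\mathrm{Var}[y(0)\mid x]}{1-\pi^*}\Big].$$

**Theorem 2 (Rate and asymptotic normality of FIFE).** *In either case of Theorem 1,*
$$\hat\mu-\mu=\frac1{n'}\sum_{i=1}^{n'}(\Psi_i^*-\mu)+o_P(n^{-1/2})+O_P(\eta_n^2).$$
*The last term can be dropped if every nonzero influence exceeds $\eta_n$. In the first case of Theorem 1, it can also be dropped if $\beta>k/4+\nu d$. In both situations $\sqrt n(\hat\mu-\mu)/\sigma\to N(0,1)$, provided $\sigma$ stays away from zero.*

For the lower bounds, fix $D\ge1$, $a\ge1$, and any sequence of covariate laws satisfying Assumptions 1–3 and 6. Call an error $e_n$ *unavoidable* if the following holds for all large $n$. For every procedure with budget $p^a$, there are a law satisfying Assumption 4 with $J$ a transversal, and a choice of accurate answers, under which the output differs from $\mu$ by at least $e_n$ with probability at least $1/3$.

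**Theorem 3 (Query lower bounds).** *Let $d=k-\lfloor a\rfloor$.*

*(i) The error $cn^{-1/2}$ is unavoidable.*

*(ii) If $1\le d\le r$ and $|\mathbb Ee^{itu_j}|\le C|t|^{-\nu}$ for all $j,t$, then $c\,(n\log^2p)^{-\kappa_d}$ is unavoidable.*

*(iii) If $d>r$ and the errors are of Laplace type or Gaussian, then a constant error is unavoidable.*

*(iv) If $a<k$, then a constant error is unavoidable in each of two variants of the model:*

- *(a) The functions of Definition 1 are applied to $u_J$ in place of $x_J$, as the FAST model allows.*
- *(b) Assumptions 3 and 6 are dropped and $J$ is arbitrary. The $u_j$ are i.i.d. with a fixed compactly supported density and are independent of $f$, and $\max_j|x_j|\le1$.*

**Corollary 1 (The optimal rate at each budget).** *Suppose Assumptions 1–3 and 6 hold, the errors are of Laplace type of order $\nu$, and $D\ge2$. Let $a>1$ be a non-integer and put $d=\max(k-\lfloor a\rfloor,0)$. Over the laws satisfying Assumption 4 with $J$ a transversal, the best uniform rate with budget $p^a$ is*
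$$n^{-\min(1/2,\,\kappa_d)+o(1)}\quad\text{if } d\le r,$$
*and uniform consistency is impossible if $d>r$. In particular, (3) is the infimum of the exponents $a>1$ that allow the rate $n^{-1/2+o(1)}$.*

**Remark 3 (Discussion of the results).** Take $k=5$, $r=3$, $\beta=6$ and Laplace errors. Consistency is impossible for $a<2$. The optimal rate is $n^{-24/53+o(1)}$ for $2<a<3$. For $a>3$, FIFE has the same normal limit as an oracle that knows the nuisance functions. Without factors, consistency alone would require exponent 5. The slower rates are purely computational, because $d=0$ always gives root-$n$ estimation.

Gaussian errors satisfy the hypothesis of (ii) for every $\nu$. Hence no budget with $a<k$ gives a uniform polynomial rate. Nevertheless, exponent $\max(k-r,1)$ gives uniform consistency, and it gives the oracle normal limit whenever the nonzero influences stay away from zero.

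## Appendix A. Proof of Theorem 1

Put $\epsilon=\log p/\sqrt m$. By Assumption 1, $n^Cp^{-1/4}\to0$ for every $C$. Also $\epsilon\to0$, $L\to\infty$, and $L\le m$ for large $n$. Since $k\ge2$, the choice of $L,\tau,N$ gives
$$L\epsilon^2+L^{k/2}/N=o(\tau^2),\qquad L^{\nu d}\tau\le CL^{-\beta},\qquad L^{-2\beta}\le(\log^4p/n)^{\kappa_d}. \tag{5}$$

The density estimates converge slowly in the supremum norm. The first lemma shows that their error is much smaller once it is integrated against a test function.

**Lemma 1 (Pretraining).** *With probability tending to one, the first three subsamples have the following properties.*

*(a) $\hat r=r$, the singular values of $R=W^+B$ are $1+o(1)$, and $\max_j|\hat b_j|\le C$. A new observation satisfies $\mathbb E|\hat f-Rf|^2\le C/p$.*

*(b) Let $\xi_j(t,f)=\varphi_j(t-b_j^\top f)\,w_j(t,Rf)-1$. For all $j$ and $|f|\le C_0$,*
$$\sup_{t\in\Omega}|\xi_j(t,f)|\le C\sqrt\epsilon,\qquad \Big|\int_\Omega g(t)h(t)\xi_j(t,f)\,dt\Big|\le C\sqrt L\,\epsilon\,\|h\|_{L^2(\Omega)}$$
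*whenever $g$ is 1-Lipschitz with $|g|\le1$, and $h$ is a univariate piecewise polynomial as in Definition 2.*

*Proof.* **Step 1: factors.** Bounded fourth moments give $\mathbb E\|\hat\Sigma-\mathbb Exx^\top\|_F^2\le Cp^2/m$. The matrix $\mathbb Exx^\top-BB^\top$ is diagonal with bounded entries. So $\|\hat\Sigma-BB^\top\|_{\rm op}\le pn^{-1/3}$ with probability tending to one.

Weyl's inequality then gives $\hat\lambda_r\ge c_0p/2$ and $\hat\lambda_{r+1}\le pn^{-1/3}$. Hence $\hat r=r$, $\|W^+\|_{\rm op}^2\le C/p$ and $\|WW^\top-BB^\top\|_{\rm op}\le2pn^{-1/3}$. It follows that
$$RR^\top-I_r=W^+(BB^\top-WW^\top)W^{+\top}\to0.$$
Since $\hat f-Rf=W^+u$, we have $\mathbb E|\hat f-Rf|^2\le C/p$. By Chebyshev's inequality we may assume that $|\hat f_i-Rf_i|\le p^{-1/4}$ throughout the second and third subsamples.

**Step 2: loadings.** On the second subsample, with probability tending to one, $m^{-1}\sum\hat f_i\hat f_i^\top=I_r+o(1)$ and $\max|u_{ij}|\le C\log p$. By Bernstein's inequality, also $\max_j|m^{-1}\sum f_iu_{ij}|\le C\epsilon$. Insert
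$$x_j=b_j^\top R^{-1}\hat f+u_j+b_j^\top R^{-1}(Rf-\hat f)$$
into the least squares formula. This shows that $\Delta_j=R^\top\hat b_j-b_j$ satisfies $\max_j|\Delta_j|\le C\epsilon$, which completes (a).

**Step 3: densities.** Condition on the first two subsamples. Replacing $\hat f_i$ by $Rf_i$ changes $\hat\varphi_j$ by at most $Cmp^{-1/4}$. After this replacement the residuals are i.i.d. copies of $u_j-\Delta_j^\top f$. As $\varphi_j$ is Lipschitz, the mean of the estimator is within $C\epsilon$ of $\varphi_j$. Thus $\hat\varphi_j=\varphi_j+\zeta_j+O(\epsilon)$, where $\zeta_j$ is a centered average.

At a fixed point, the terms of this average are bounded by $\sqrt m$ and have variance at most $C\sqrt m$. Their integrals over an interval $H$ of length at most $2/L$ are bounded by 1 and have variance at most $C/L$. Bernstein's inequality gives, except with probability $p^{-3}$,
$$|\zeta_j(t)|\le C\sqrt\epsilon,\qquad \Big|\int_H\zeta_j\Big|\le C\epsilon L^{-1/2}. \tag{6}$$
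Take a union bound over $j$ and over points and endpoints in a grid of mesh $n^{-2}$ on $[-C_0^2-3,\,C_0^2+3]$. Since $\zeta_j$ is $2m$-Lipschitz, (6) extends to all points of that range and all its subintervals of length at most $1/L$.

**Step 4: weights.** For $t\in\Omega$, the point $t'=t-(b_j+\Delta_j)^\top f$ lies in that range. The truncation in $w_j$ is therefore inactive. Since $\zeta_j^2\le C\epsilon$,
$$\xi_j(t,f)=-\zeta_j(t')/\varphi_j(t')+O(\epsilon).$$
This gives the first bound in (b).

Let $h_0$ be one of the $O(L)$ normalized Legendre polynomials supported on a single interval of the partition. On that interval, $g(t)h_0(t)/\varphi_j(t')$ has supremum and total variation at most $C\sqrt L$. Integration by parts and (6) give $|\int gh_0\xi_j|\le C\epsilon$. Expand $h$ in this orthonormal basis and apply the Cauchy–Schwarz inequality to obtain the second bound. ∎

The second lemma undoes the blur in (2). The function $q$ will be the unknown density of the substituted factors.

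**Lemma 2 (Inversion).** *Let $I\subset J$ have size $d$. Let $g$ be a function of $\mathrm{Tr}(x_J)$ with Hölder norm at most $C$. Let $q\ge c$ be a function on $\Omega^d$ whose derivatives of orders $0,\dots,s$ are bounded by $C$. Suppose*
$$|\langle q\,K_Ig,\,h\rangle|\le C\tau\|h\|\qquad\text{for all }h\in\mathcal V_L. \tag{7}$$
*If the errors are of Laplace type of order $\nu$, or if $d=0$, then $\|g\|\le CL^{-\beta}$. If they are Gaussian, then $\|g\|=o(1)$ uniformly.*

*Proof.* The points $\pm1$ are endpoints of the partition, so $g$ is $\beta$-smooth on every cell. Its cellwise Taylor polynomial $\bar g$, of degree below $\lceil\beta\rceil$, satisfies $\|g-\bar g\|\le CL^{-\beta}$. Writing $\{\cdot\}$ for the fractional part, define on $\Omega^k$
$$\psi(z,t)=\bar g(z,t)\prod_{i\in I}\big(\{Lz_i\}(1-\{Lz_i\})\big)^{\nu},\qquad h=\prod_{i\in I}Q_i(-\partial_i)\,\psi,$$
and extend both by zero. In each $z_i$, the function $\psi$ vanishes to order $\nu$ at the cell boundaries. So the cellwise derivatives defining $h$ are also distributional derivatives. Scaling and equivalence of norms give
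$$\langle\bar g,\psi\rangle\ge c\|\bar g\|^2,\qquad\|\psi\|\le\|\bar g\|,\qquad\|h\|\le CL^{\nu d}\|\bar g\|.$$

Convolution with $\varphi_i$ inverts $Q_i(-\partial_i)$, as Fourier transforms show. Hence $\mathbb Eh(z-u_I,t)=\psi(z,t)$, and Fubini's theorem yields $\langle g,\psi\rangle=\langle K_Ig,h\rangle$.

Let $\varpi$ be the cellwise Taylor polynomial of $1/q$ of degree $s-1$, so that $|1/q-\varpi|\le CL^{-s}$. The degree of $h$ in each variable is at most $\lceil\beta\rceil+2\nu\le s$, so $h\varpi\in\mathcal V_L$. By (7), (5) and the choice of $s$,
$$|\langle g,\psi\rangle|\le|\langle qK_Ig,\,h\varpi\rangle|+CL^{-s}\|h\|\le C(\tau+L^{-s})L^{\nu d}\|\bar g\|\le CL^{-\beta}\|\bar g\|.$$
Therefore $c\|\bar g\|^2\le\langle\bar g,\psi\rangle\le CL^{-\beta}\|\bar g\|$, which proves the first claim.

For Gaussian errors, $qK_Ig$ is Lipschitz, so it lies within $C/L$ of $\mathcal V_L$. Then (7) gives $\|K_Ig\|\le C(\tau+1/L)\to0$. Suppose $\|g\|\ge c$ along a sequence of instances. By the Arzelà–Ascoli theorem, $g$ and the error variances converge along a subsequence. The limit satisfies $g\neq0$ and $K_Ig=0$ on $\Omega^k$. For fixed $t$, the function $K_Ig(\cdot,t)$ is real analytic, so it vanishes on $\mathbb R^d$. Gaussian convolution is injective on bounded continuous functions, so $g=0$, a contradiction. ∎

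*Proof of Theorem 1.* Condition on the event of Lemma 1. Fix a test $(Y,S,j,A)$ and put $\theta=|\mathbb E\Phi|^2$ and $z=ARf$.

**Step 1: the density of $z$.** Complete $AR$ to a well-conditioned square matrix $M$ by appending rows. The density of $z$ is
$$q(z)=|\det M|^{-1}\int p_f\big(M^{-1}(z,v)\big)\,dv,$$
where $p_f$ is the density of $f$. By Assumption 2, $q$ has bounded derivatives of orders $0,\dots,s$ and is locally Lipschitz in $AR$, with uniform constants. It follows that $(z,x_S)$ has a bounded density. For $d=0$ we take $q=1$.

**Step 2: replacing $\hat f$.** Let $\Phi^\circ$ be (4) with $Rf$ in place of $\hat f$. The multiplier of $Y$ in (4) is bounded by $n^C$, and it is $n^C$-Lipschitz in $\hat f$ as long as $A\hat f$ does not cross a cell boundary. Except with probability $CLp^{-1/4}$, we have $|\hat f-Rf|\le p^{-1/4}$ and no boundary separates $A\hat f$ from $z$. Since $\mathbb E[Y^2\mid f,u]\le C$,
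$$\mathbb E|\Phi-\Phi^\circ|^2\le n^Cp^{-1/4},$$
which is smaller than every power of $1/n$.

**Step 3: sampling error.** The weights and the density of $(z,x_S)$ are bounded, and the entries of $e$ are orthonormal. With Step 2, this shows that $\mathbb E\Phi\Phi^\top$ has operator norm at most $C$. Its dimension is at most $CL^k$. Hence
$$\mathrm{Var}(\Phi^\top\mathbb E\Phi)\le C\theta,\qquad \mathbb E\big(\Phi(O)^\top\Phi(O')\big)^2\le CL^k.$$
Each block U-statistic thus has mean $\theta$ and variance at most $C(\theta/N+L^k/N^2)$.

By the Chebyshev and Hoeffding inequalities, the median lies within two standard deviations of $\theta$ except with probability $e^{-(\log^2p)/8}$. There are at most $p^{k+1}$ tests. So with probability tending to one, all tests satisfy
$$|\hat\theta-\theta|\le C\big(\sqrt{\theta/N}+L^{k/2}/N\big)\le\theta/2+o(\tau^2). \tag{8}$$

**Step 4: the mean.** Let $G(f,t)=\mathbb E[F_Y(x)\mid f,\,x_S=t]$, which is bounded and Lipschitz in $t$. For $h\in\mathcal V_L$,
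$$\mathbb E\Big[Y\prod_{i\in S}w_i(x_i,Rf)\,h(z,x_S)\Big]=\mathbb E\int_{\Omega^S}G(f,t)h(z,t)\prod_{i\in S}\big(1+\xi_i(t_i,f)\big)\,dt.$$
By the first bound in Lemma 1(b), the product equals $1+\sum_i\xi_i+O(\epsilon)$. Apply the second bound to the term with $\xi_i$, holding $f$ and the other coordinates fixed. As $q$ is bounded, the terms other than 1 contribute at most $C\sqrt L\,\epsilon\|h\|$. By (5) and Step 2,
$$\sqrt\theta=\sup_{h\in\mathcal V_L,\ \Pi_jh=0,\ \|h\|\le1}\ \mathbb E\int_{\Omega^S}G(f,t)h(z,t)\,dt+o(\tau). \tag{9}$$

**Step 5: no false selections.** If $\mathrm{Inf}_j=0$, then $G$ does not depend on $t_j$, and the supremum in (9) is zero. By (8), $\hat\theta=o(\tau^2)$ uniformly over such tests, so $j\notin\hat J$. In particular, at most $k$ indices pass the threshold.

**Step 6: unselected covariates have small influence.** Let $j\in J\setminus\hat J$ and fix $Y$. Take a covered $I\subset J\setminus\{j\}$ of size $d$, and let $S=J\setminus I$. Rounding the entries of $B_IR^{-1}$ gives $A\in\mathcal A$ with $\|AR-B_I\|_{\rm op}\le C/n$. By Step 1, $q\ge c_0/2$ on $\Omega^d$. By (2),
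$$G(f,t)=(K_IF_Y)(z,t)+O(1/n).$$

This test has $\hat\theta\le\tau^2$, so $\theta\le3\tau^2$ by (8). Put $g=F_Y-\Pi_jF_Y$. The projection $\Pi_j$ preserves $\mathcal V_L$ and commutes with $K_I$ and with multiplication by $q$. Thus, for $h\in\mathcal V_L$, (9) gives
$$|\langle qK_Ig,h\rangle|=|\langle qK_IF_Y,\,h-\Pi_jh\rangle|\le C\tau\|h\|.$$
Lemma 2 and (5) now give $\mathrm{Inf}_j\le\eta_n$. ∎

## Appendix B. Proof of Theorem 2

We use the following result.

**Lemma 3 (Györfi, Kohler, Krzyżak and Walk, 2002, Theorem 11.3).** *Suppose a regression function $F$ is bounded by $C_0$ and the conditional variance of the response is bounded. Let $\hat F$ be the least squares fit from $m$ observations over a linear space $\mathcal H$, truncated at $C_0$. Then*
$$\mathbb E\|\hat F-F\|_P^2\le C\,\frac{(1+\log m)\dim\mathcal H}{m}+8\inf_{h\in\mathcal H}\|h-F\|_P^2.$$

Condition on the first four subsamples and on the event of Theorem 1. Let $\bar F_Y=\prod_{j\in J\setminus\hat J}\Pi_jF_Y$, which is a $\beta$-smooth function of $\mathrm{Tr}(x_{\hat J})$. The $\Pi_j$ are commuting projections, so $\|F_Y-\bar F_Y\|\le k\eta_n$.

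Given $f$, the coordinates of $\mathrm{Tr}(x_J)$ are independent. The law of each is at most $C$ times the image under $\mathrm{Tr}$ of Lebesgue measure on $\Omega$, an image that has unit atoms at $\pm1$. Hence $\|F_Y-\bar F_Y\|_P\le C\eta_n$. This distance is zero if every nonzero influence exceeds $\eta_n$.

Apply Lemma 3, comparing with a piecewise Taylor approximation of $\bar F_Y$. Since $\hat\pi$ and $\pi^*$ lie in $[c_0,1-c_0]$,
$$\rho^2:=\|\hat\pi-\pi^*\|_P^2+\sum_{t=0}^1\|\hat\mu_t-\mu_t^*\|_P^2=O_P\big(n^{-2\beta/(2\beta+k)}\log^2n+\eta_n^2\big).$$
The first term is $o(n^{-1/2})$ because $\beta>k/2$.

Given all five subsamples,
$$\mathbb E[\hat\Psi-\Psi^*]=\mathbb E\Big[(\hat\pi-\pi^*)\Big(\frac{\hat\mu_1-\mu_1^*}{\hat\pi}+\frac{\hat\mu_0-\mu_0^*}{1-\hat\pi}\Big)\Big]=O(\rho^2),\qquad \mathbb E(\hat\Psi-\Psi^*)^2\le C\rho^2.$$
The average of $\hat\Psi-\Psi^*$ over the last $n'$ observations is therefore $O_P(\rho^2+\rho/\sqrt n)$. This proves the expansion.

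Finally, $\kappa_d>1/2$ exactly when $\beta>k/4+\nu d$. The score $\Psi^*$ has a bounded fourth moment and $n'/n\to1$, so Lyapunov's theorem gives the normal limit. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

Let $P_0$ be the law under which $T,y(0),y(1)$ are independent fair coins, independent of $(f,u)$. Its ATE is zero. We first show that one query can distinguish $P_0$ from only a few members of a nearly orthogonal family.

**Lemma 4 (One query).** *There is $\alpha\in(0,1)$, depending only on $D$, with the following property for $n\ge2D$. Let $P_\vartheta=(1+\Delta_\vartheta)P_0$ be finitely many laws with $|\Delta_\vartheta|\le1/2$. Let $\Lambda$ be a prior on them, and put $\gamma=\mathbb E_0\Delta_\vartheta\Delta_{\vartheta'}$. Suppose that, for some $\varrho\ge0$ and every set $\mathcal E$,*
$$(\Lambda\otimes\Lambda)\big(\vartheta\in\mathcal E,\ |\gamma|>\alpha^2/(2n)\big)\le\varrho\,\Lambda(\mathcal E)+\varrho^2. \tag{10}$$
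*Then, for each query $\phi$, the answer $\mathbb E_0\phi$ is accurate under $P_\vartheta$ outside a set of prior mass $Cn^D\varrho$.*

*Proof.* In this proof, norms and inner products are taken under products of $P_0$. By symmetry it suffices to bound the mass of
$$\mathcal E=\{\vartheta:\mathbb E_\vartheta\phi-\mathbb E_0\phi>\mathrm{sd}_\vartheta(U_n\phi)\}.$$
Suppose $\Lambda(\mathcal E)>4(n/\alpha^2)^D\varrho$, and let $\bar{\mathbb E}$ denote the average over $\Lambda(\cdot\mid\mathcal E)$. The quantity $\|\bar{\mathbb E}\Delta_\vartheta^{\otimes t}\|^2$ is the average of $\gamma^t$ over $\mathcal E\times\mathcal E$. As $|\gamma|\le1$, (10) gives, for $1\le t\le D$,
$$\|\bar{\mathbb E}\Delta_\vartheta^{\otimes t}\|^2\le\Big(\frac{\alpha^2}{2n}\Big)^t+\frac{2\varrho}{\Lambda(\mathcal E)}\le\Big(\frac{\alpha^2}{n}\Big)^t. \tag{11}$$

Write the Hoeffding decomposition under $P_0$ as $\phi=\sum_{H\subset\{1,\dots,D\}}\phi_{|H|}(O_H)$. Choose $v\in\{1,\dots,D\}$ maximizing $n^{-v/2}\|\phi_v\|$, and call the maximum $M$. Put $\alpha'=(1+\alpha)^D-1$. By (11),
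$$\bar{\mathbb E}[\mathbb E_\vartheta\phi-\mathbb E_0\phi]=\sum_{t=1}^D\binom Dt\langle\phi_t,\bar{\mathbb E}\Delta_\vartheta^{\otimes t}\rangle\le\alpha'M. \tag{12}$$

Next let $\chi_\vartheta=\mathbb E_\vartheta[\phi\mid O_1,\dots,O_v]$. Its Hoeffding component of order $v$ under $P_0$ is
$$\chi_\vartheta^{(v)}=\phi_v+\sum_{t>v}\binom{D-v}{t-v}\langle\phi_t,\Delta_\vartheta^{\otimes(t-v)}\rangle,$$
where the inner products are over the last $t-v$ arguments. Jensen's inequality and (11) give $\bar{\mathbb E}\|\chi_\vartheta^{(v)}\|\ge(1-\alpha')n^{v/2}M$.

Since $P_\vartheta\ge P_0/2$, we have $\mathrm{Var}_\vartheta\chi_\vartheta\ge2^{-D}\mathrm{Var}_0\chi_\vartheta\ge2^{-D}\|\chi_\vartheta^{(v)}\|^2$. The variance formula of Hoeffding (1948) states that
$$\mathrm{Var}_\vartheta(U_n\phi)=\binom nD^{-1}\sum_{t=1}^D\binom Dt\binom{n-D}{D-t}\mathrm{Var}_\vartheta\,\mathbb E_\vartheta[\phi\mid O_1,\dots,O_t].$$
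The coefficient of the term $t=v$ is at least $cn^{-v}$. Hence $\bar{\mathbb E}\,\mathrm{sd}_\vartheta(U_n\phi)\ge c_D(1-\alpha')M$, where $c_D$ depends only on $D$. Choose $\alpha$ so that $\alpha'\le c_D(1-\alpha')$. Then (12) contradicts the definition of $\mathcal E$. ∎

**Proof of (i).** Take the single alternative $\Delta=tT(2y-1)$ with $t=c/\sqrt n$. Its nuisance functions are constant and its ATE is $t/2$. For small $c$, (10) holds with $\varrho=0$, so every null answer is accurate. The chi-square divergence between samples of size $n$ is at most $e^{c^2/2}-1$. The two-point argument gives (i).

**The alternatives for (ii)–(iv).** For a function $\delta$ of $(f,u)$ with $|\delta|\le1/8$, take $\Delta=4\delta\,(T+y-1)$. The corresponding law has binary outcomes and
$$\pi^*=\tfrac12+\delta,\qquad\mu_1^*=1-\frac1{2+4\delta},\qquad\mu_0^*=\frac1{2-4\delta}.$$
It satisfies Assumption 4 if $\delta$ is a function of $\mathrm{Tr}(x_J)$ with small enough Hölder norm. Direct calculation gives
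$$\mu=-\mathbb E\frac{4\delta^2}{1-4\delta^2}\le-4\mathbb E\delta^2,\qquad \mathbb E_0\Delta\Delta'=8\,\mathbb E\delta\delta'. \tag{13}$$

Let $\ell=\lfloor a\rfloor\le k-1$. Choose a prime $p_0\in[c_0p/4,\,c_0p]$ and identify $\mathbb F_{p_0}$ with a subset of each group $\mathcal G_i$. In case (iv)(b), use any $k$ disjoint groups of size $\lfloor p/k\rfloor$ and a prime of that order. Each polynomial over $\mathbb F_{p_0}$ of degree at most $\ell$ defines a transversal, whose element in $\mathcal G_i$ is the value of the polynomial at $i$.

The resulting family $\mathcal J$ has $p_0^{\ell+1}$ members. Distinct members share at most $\ell$ covariates, and each covariate lies in at most a fraction $1/p_0$ of them. We write $\mathbf E$ for expectation over priors.

**Lemma 5 (Reduction).** *For each $J\in\mathcal J$, let $\delta_J$ be drawn from a finite set of functions of $(f,u_J)$, each with $|\delta_J|\le1/8$ and $\mathbb E\delta_J^2\ge\varsigma$. For independent draws $\delta_J,\delta'_{J'}$ and $S\subset J\cap J'$, put*
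$$Z_S=\mathbb E\big[\mathbb E(\delta_J\mid f,u_S)\,\mathbb E(\delta'_{J'}\mid f,u_S)\big].$$
*Suppose that $\mathbf E\exp(c\,n\log^2p\,|Z_S|)\le3$ for all $J,J'$ and all such $S$ with $|S|\le\ell$. Then the error $2\varsigma$ is unavoidable in any model that contains $P_0$ and these alternatives.*

*Proof.* Let $\Lambda$ draw $J$ uniformly and then draw $\delta_J$. If $J\ne J'$, conditional independence and (13) give $\gamma=8Z_{J\cap J'}$. By Markov's inequality, $|\gamma|>\alpha^2/(2n)$ then has probability at most $3e^{-c\log^2p}\le|\mathcal J|^{-2}$. The event $J=J'$ contributes at most $\Lambda(\mathcal E)/|\mathcal J|$ to (10). So (10) holds with $\varrho=1/|\mathcal J|$.

Answer each query with $\mathbb E_0\phi$ when this is accurate, and with its true mean otherwise. Fix the random seed of the procedure. Under $P_0$ it asks a fixed list of queries and names a fixed set of covariates. Call an alternative *good* if all the null answers on this list are accurate for it and $J$ contains no named covariate. By Lemma 4, the other alternatives have prior mass at most
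$$Cn^Dp^{a-\ell-1}+C/\log p=o(1).$$

Under a good alternative the procedure receives the same answers as under $P_0$. Its final sample has density
$$\prod_{i=1}^n\big\{1+4(T_i+y_i-1)\,\mathbb E(\delta_J\mid f_i)\big\}$$
relative to the null. Mix these densities over the whole prior. By Jensen's inequality, the mixture satisfies
$$1+\chi^2=\mathbf E(1+8Z_\emptyset)^n\le\mathbf Ee^{8n|Z_\emptyset|}\le3^{8/(c\log^2p)}\to1.$$

So the laws of the output under $P_0$ and under the prior differ by $o(1)$ in total variation, uniformly in the seed. By (13), the ATE is zero in the first case and at most $-4\varsigma$ in the second. Under one of these laws the error is at least $2\varsigma$ with probability at least $1/2-o(1)$. ∎

Below, $c_1>0$ is a small constant that ensures $|\delta_J|\le1/8$ and the required smoothness. By Assumptions 2 and 3, the density of $x_J$ is bounded below on $[-1,1]^k$.

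**Proof of (ii).** Fix a nonzero $\chi\in C_c^\infty(0,1)$ and let $\psi=\chi^{(\nu)}$. In this proof, set $L=\lceil(n\log^2p)^{2/(4\beta+4\nu d+k)}\rceil$. With independent random signs $\omega_v$, define
$$\delta_J=c_1L^{-\beta}\sum_{v\in\{0,\dots,L-1\}^J}\omega_v\prod_{i\in J}\psi(Lx_i-v_i).$$
The summands have disjoint supports in $(0,1)^k$. Hence $\delta_J$ is a function of $\mathrm{Tr}(x_J)$ with Hölder norm at most $Cc_1$, and $\mathbb E\delta_J^2\ge cL^{-2\beta}$.

For $S\subset J$ with $|S|\le\ell$, let $H_J:\mathbb R^{L^k}\to L^2(P)$ be the linear map $\omega\mapsto\mathbb E(\delta_J\mid f,u_S)$. Enlarging $S$ can only increase its norm, so to bound the norm we may assume $|S|=\ell$. Then $I=J\setminus S$ has size $d\le\min(r,k-1)$ and is covered, so $(B_If,x_S)$ has a bounded density.

Write $\delta_J=L^{-\nu d}\prod_{i\in I}\partial_i^\nu\tilde\delta$, where $\tilde\delta$ has $\chi$ in place of $\psi$ in the coordinates in $I$. By (2), Plancherel's theorem and the bound on the characteristic functions,
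$$\|H_J\omega\|_P\le C\|K_I\delta_J\|_{L^2(\mathbb R^k)}\le CL^{-\nu d}\|\tilde\delta\|_{L^2(\mathbb R^k)}\le CL^{-\beta-\nu d-k/2}|\omega|.$$
Now $Z_S=\omega^\top\Gamma\omega'$, where $\Gamma=H_J^*H_{J'}$ is an $L^k\times L^k$ matrix. It satisfies
$$\|\Gamma\|_F\le L^{k/2}\|\Gamma\|_{\rm op}\le CL^{-2\beta-2\nu d-k/2}\le\frac{C}{n\log^2p}.$$

The inequality $\cosh t\le e^{t^2/2}$ lets us replace $\omega$, and then $\omega'$, by standard Gaussian vectors in the moment generating function. For $|\lambda|\,\|\Gamma\|_F\le1/2$ this gives
$$\mathbf Ee^{\lambda Z_S}\le\det(I-\lambda^2\Gamma^\top\Gamma)^{-1/2}\le(1-\lambda^2\|\Gamma\|_F^2)^{-1/2}\le2/\sqrt3.$$
Thus $\mathbf Ee^{|\lambda Z_S|}\le3$, and Lemma 5 applies with $\varsigma=cL^{-2\beta}\ge c(n\log^2p)^{-\kappa_d}$.

**Proof of (iii).** We construct deterministic $\delta_J$ with $\mathbb E\delta_J^2\ge c$ and $\mathbb E(\delta_J\mid f,u_S)=0$ whenever $|S|=\ell$. Then every $Z_S$ in Lemma 5 vanishes.

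For each $S\subset J$ of size $\ell$, the set $I=J\setminus S$ has more than $r$ elements. So there is a unit vector $v_S\in\mathbb R^J$, supported on $I$, with $B_J^\top v_S=0$. The point $(B_If,x_S)$ always lies in the hyperplane $v_S^\perp$.

*Laplace type.* By a volume argument, some ball in $(-1,1)^k$, with radius depending only on $k$, misses all $\binom k\ell$ hyperplanes. Let $\chi\ge0$ be a fixed nonzero smooth bump translated into this ball, and put
$$\delta_J=c_1\prod_{i\in J}Q_i(\partial_i)\chi.$$
Then $K_I\delta_J=c_1\prod_{i\in S}Q_i(\partial_i)\chi$ vanishes outside the ball, and hence at $(B_If,x_S)$. Since $Q_i(0)=1$, we have $\int\delta_J=c_1\int\chi$. Therefore $\mathbb E\delta_J^2\ge c$.

*Gaussian.* Fix a nonzero $\chi\in C_c^\infty((-1,1)^k)$. Let $D_S=\sum_iv_{S,i}\sigma_i^2\partial_i$, and put
$$\delta_J(x)=c_1\,\frac{\big(\prod_SD_S\big)\chi(x)}{\prod_{i\in J}\varphi_i(x_i)}.$$
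We have $\varphi_i(x_i-z_i)/\varphi_i(x_i)=\exp\{(x_iz_i-z_i^2/2)/\sigma_i^2\}$. The operator $D_S$ acts only on the coordinates in $I$. Integrating it by parts in $K_I\delta_J(z,t)$ produces the factor $\sum_{i\in I}v_{S,i}z_i$, which vanishes at $z=B_If$.

The numerator of $\delta_J$ is nonzero, because its Fourier transform is a nonzero polynomial times a nonzero entire function. The parameters $v_S,\sigma_i$ range over a compact set, so $\mathbb E\delta_J^2\ge c$.

**Proof of (iv).** In both cases we take $\delta_J=c_1\prod_{j\in J}\psi_j$. The terms $\psi_j$ will be independent given $f$, with conditional mean zero and conditional variance at least $c$. Then $\mathbb E\delta_J^2\ge c$ and $Z_S=0$ for $|S|<k$, so Lemma 5 applies.

For (a), fix two nonzero smooth bumps with disjoint supports in $(-1,1)$. Let $\psi_j$ be a combination of them, evaluated at $u_j$, whose coefficient vector has unit length and makes the mean zero. Its variance is at least $c$ because $\varphi_j\ge c_0$ on $[-1,1]$.

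For (b), the function $\zeta\mapsto\mathbb Ee^{\zeta u_1}$ is entire of order at most one. If it had no zero, Hadamard's factorization theorem would make it the exponential of an affine function, and $u_1$ would be constant. So it has a zero $\zeta$. Take $\psi_j=\mathrm{Re}\,e^{\zeta x_j}$, which has conditional mean zero. Its conditional variance is a fixed continuous positive function of the bounded variable $b_j^\top f$. ∎

**Proof of Corollary 1.** The lower bounds are Theorem 3(i)–(iii), since errors of Laplace type satisfy $|\mathbb Ee^{itu_j}|\le C|t|^{-\nu}$.

For the upper bound let $d\le r$. Every transversal satisfies Assumption 5. A query procedure can simulate the three pretraining subsamples, since it knows the law of $x$. It obtains each $\hat\theta$ from one query with kernel $\Phi(O)^\top\Phi(O')$, which is a query of order $D$ after symmetrization. Accurate answers satisfy (8) because $n\ge N$, and the proof of Theorem 1 uses nothing else about $\hat\theta$.

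The procedure then names $\hat J$ and carries out Sections 3.3 and 3.4. It uses at most $p^{k-d}n^C\le p^a$ queries, and Theorem 2 gives its rate. Formula (3) follows because $\kappa_d\ge1/2$ exactly when $d\le(\beta-k/4)/\nu$. ∎
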